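\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ih}{\hat{\imath}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}
\setlength{\itemindent}{-\parindent}}}{\end{list}}

\title{Selecting the best system and rare-event simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glynn and Juneja showed that, without a known tail bound, $O(\log(1/\delta))$ samples cannot identify the population with the largest mean with error probability $\delta$. This holds even for light tails, and even if the guarantee is required only as $\delta\to0$. The obstruction is a rare event, and we ask whether rare-event simulation removes it. As in idealized multilevel splitting, we let a policy sample a non-negative population conditioned on exceeding a threshold of its choice. An exact guarantee remains impossible. The asymptotic guarantee is attainable with $O(\log(1/\delta))$ expected samples if and only if the cumulative hazard $\Lambda$ of each inferior population satisfies
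\[
\int_e^\infty \frac{dx}{x\,\log x\,\log^2\big(e+\Lambda(x)/\log x\big)}<\infty .
\]
No regularity is assumed, and one policy works for all such instances. Lognormal and continuous light-tailed distributions pass this test, while Pareto distributions fail it. We also find the cost of an exact guarantee when a large bound $c$ on a moment is known. With ordinary samples it is polynomial in $c$. With conditional samples it is of order $\log\log c\cdot\log(1/\delta)$ for power-law tails, where we obtain the exact constant, and of order $\log(1/\delta)+\log^*c$ for exponential or Gaussian tails.
\end{abstract}

\section{Introduction}

Let $(X(i):i\le d)$ be non-negative simulation outputs whose distributions are unknown. We wish to find
\[
i^*=\arg\max_{i\le d}EX(i),
\]
keeping the probability of false selection, $P(FS)$, below $\delta$. Glynn and Juneja (2015) distinguish the exact guarantee $P(FS)\le\delta$ from the asymptotic guarantee $\limsup_{\delta\to0}P(FS)/\delta\le1$. They prove that on classes such as the unbounded light-tailed distributions, neither is attainable with $O(\log(1/\delta))$ expected samples. Their proof moves a small amount of an inferior population's mass far to the right. That population becomes the best one, and ordinary samples hardly ever reveal the change.

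The usual remedy for an event that ordinary samples miss is rare-event simulation. It is therefore natural to ask whether the negative result survives when the tail can be sampled directly. We study {\em tail sampling}: at unit cost, a policy may name a population $i$ and a threshold $u$, and receive a draw of $X(i)$ conditioned on $X(i)>u$. The answer turns out to be different for the two guarantees.

{\em Applications} of such conditional draws include multilevel splitting and nested sampling. In practice the draws are usually produced only approximately, by restarting trajectories or by Markov chain moves. Exact draws at unit cost are a standard idealization of these methods, and all our results concern this idealization.

\subsection{Brief literature review}

\subsubsection{Simulation}

Adaptive multilevel splitting is due to C\'erou and Guyader (2007). Guyader, Hengartner and Matzner-L{\o}ber (2011) and Br\'ehier, Leli\`evre and Rousset (2015) analyse it under exact conditional sampling. The former estimate a tail probability from a Poisson count of successive exceedances, and our algorithms use that device. Skilling's (2006) nested sampling estimates a mean from the same draws, and Higson et al.\ (2019) let its number of particles vary with the level.

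The closest work in this area is Walter (2017). He shows that nested sampling, with enough particles, has finite variance when a moment of order above one exists, and that randomized termination keeps it unbiased. These are statements about bias and variance. Our question is what it costs to exclude, with confidence $1-\delta$, a large contribution from the tail. Conditional samples have also been studied in distribution testing (Canonne, Ron and Servedio 2015).

\subsubsection{Stochastic multi-armed bandits}

The negative result of Glynn and Juneja is related to that of Bahadur and Savage (1956). Agrawal, Juneja and Glynn (2020) assume a known moment bound and give a policy that is optimal as $\delta\to0$. Without such a bound, Kagrecha, Nair and Jagannathan (2022) rule out exponential error decay for heavy tails under a fixed budget, and approach it by letting a truncation level grow with the budget. Cho and Kallus (2026) instead require error control only in the limit of a long initial sample. Degenne and Serr\'e (2026) study optimal rates in general models, and Bhattacharjee, Vijayan and Juneja (2023) study arms with rare rewards. These results concern ordinary samples. We know of no earlier analysis of selection under tail sampling.

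Our lower bounds use the change of measure of Lai and Robbins (1985), in the form given by Kaufmann, Capp\'e and Garivier (2016). Our policies guess an answer and then verify it, as in Karnin (2016).

\subsection{Observations}

For a distribution $G$ on $[0,\infty)$ with unbounded support, let $\bar G=1-G$ and let
\[
\Lambda(x)=\int_{[0,x]}\frac{dG(y)}{\bar G(y-)}
\]
be its cumulative hazard. Write $\Lambda^c$ for the continuous part of $\Lambda$ and $\Delta\Lambda$ for its jumps. Then (see Gill and Johansen 1990)
\begin{equation}\label{eq:prod}
\bar G(x)=e^{-\Lambda^c(x)}\prod_{y\le x}\big(1-\Delta\Lambda(y)\big)\le e^{-\Lambda(x)},
\end{equation}
with equality for continuous $G$. For $z\ge0$ and $e\le b\le\infty$, define
\[
x(z)=\exp(e^z),\qquad \ell(z)=\log\big(e+e^{-z}\Lambda(x(z))\big),\qquad
I(b)=\int_0^{\log\log b}\frac{dz}{\ell(z)^2}.
\]
The integral in the abstract is $I(\infty)$. We often use the facts that $\ell\ge1$ and that
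\begin{equation}\label{eq:mono}
z+\ell(z)=\log\big(e^{z+1}+\Lambda(x(z))\big)\quad\mbox{is increasing in }z.
\end{equation}
A subscript $i$ on $G$, $\Lambda$, $\ell$ or $I$ refers to population $i$.

The following heuristic explains the form of $I$. Values near $x=x(z)$ contribute little to the mean once $\Lambda(x)$ is known to exceed $2\log x$. We can therefore afford to underestimate $\Lambda(x)$ by a factor of about $e^{\ell(z)/2}$. So crude a bound takes only about $\log(1/\delta)/\ell(z)$ tail samples. It also covers all larger values over a stretch of about $\ell(z)/2$ on the $z$ scale. The cost per unit of $z$ is thus about $\log(1/\delta)/\ell(z)^2$.

\subsection{Our contributions}

{\bf On the negative side}, tail sampling cannot provide the exact guarantee without prior information. It cannot provide the asymptotic guarantee in $O(\log(1/\delta))$ samples at any instance where an inferior population has $I(\infty)=\infty$ (Theorem~\ref{thm:neg}). The proof uses perturbations whose likelihood ratio is controlled by the value observed, whatever threshold produced it.

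{\bf On the positive side}, one policy provides the asymptotic guarantee for all non-negative unbounded distributions with finite mean. It takes $O(\log(1/\delta))$ expected samples at every instance not excluded above (Theorem~\ref{thm:pos}).

{\bf Given a bound} $EX(i)^\alpha\le c$ with $\alpha>1$, every policy based on ordinary samples needs at least order $c^{1/(\alpha-1)}\log(1/\delta)$ of them. For continuous distributions, we show that under tail sampling the optimal coefficient of $\log(1/\delta)$ has order $\sum_{i\ne i^*}I_i(c)$. We find its exact asymptotics for power-law tails (Theorem~\ref{thm:moment}). For exponential and similar tails we find the optimal order uniformly in $\delta$ and $c$ (Theorem~\ref{thm:star}).

\subsection{Roadmap}

Section 2 sets up the model and proves the negative results. Section 3 gives the matching policy, Section 4 treats known moment bounds, and Section 5 concludes. The longer proofs are collected in the appendix.

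\section{The negative results}

Let ${\cal L}_0$ be the set of distributions on $[0,\infty)$ with finite mean and unbounded support. Fix $d\ge2$ and $\epsilon>0$. An {\em instance} from ${\cal L}\subset{\cal L}_0$ is a vector $(G_i:i\le d)$ of members of ${\cal L}$ whose means satisfy $\mu_{i^*}>\mu_i+\epsilon$ for all $i\ne i^*$. The populations $i\ne i^*$ are called {\em inferior}.

At each stage a policy chooses $i\le d$ and $u\in\mathbb R$, using the past and possibly independent randomness. It receives a fresh sample from $G_i^u$, the law of $X(i)$ given $X(i)>u$. Taking $u<0$ yields an ordinary sample. The policy stops after $\tau$ samples and announces an index $J$. We require $\tau$ to be almost surely finite on every instance.

\begin{definition}
A policy is ${\cal P}(\epsilon,\delta)$ on ${\cal L}$ if $P(J\ne i^*)\le\delta$ on every instance from ${\cal L}$. A policy that takes $\delta$ as an input is ${\cal P}_a(\epsilon)$ on ${\cal L}$ if $\limsup_{\delta\to0}P(J\ne i^*)/\delta\le1$ on every such instance.
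\end{definition}

These are the two classes of Glynn and Juneja (2015), with tail sampling allowed.

\begin{definition}
A non-empty ${\cal L}\subset{\cal L}_0$ is closed under reweighting if, whenever it contains $G$, it contains every distribution whose density with respect to $G$ is bounded above and away from zero.
\end{definition}

Examples are ${\cal L}_0$, its light-tailed members, and its members with a finite moment of a given order.

\subsection{Lower bounds}

Fix an instance and an inferior population, and denote its distribution by $G$. Let $X_1,\ldots,X_N$ be the samples taken from it by time $\tau$, and let $N(W)$ count those lying in a set $W$.

Let $\theta:[0,\infty)\to(0,1]$ be measurable, bounded away from zero, and equal to $1$ on some interval $(x,\infty)$. Let $G_\theta$ be the distribution obtained from (\ref{eq:prod}) with cumulative hazard $\int\theta\,d\Lambda$. Write $P$ for the law of the policy on the given instance, and $P_\theta$ for its law when $G$ is replaced by $G_\theta$. Let $\kl(p,q)$ be the Kullback-Leibler divergence between Bernoulli laws, and put
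\[
\psi(v)=v-1-\log v .
\]

\begin{lemma}\label{lem:thin}
We have $\inf\theta\le dG_\theta/dG\le1/\bar G(x)$. For any event ${\cal E}$ determined by time $\tau$,
\begin{equation}\label{eq:path}
P_\theta({\cal E})\ge E\Big[1_{\cal E}\prod_{n\le N}\theta(X_n)\Big].
\end{equation}
If $E\tau<\infty$, then also
\begin{equation}\label{eq:kl}
E\sum_{n\le N}\log\frac1{\theta(X_n)}\ge\kl\big(P({\cal E}),P_\theta({\cal E})\big).
\end{equation}
For continuous $G$, (\ref{eq:kl}) remains true with the smaller summands $\psi(\theta(X_n))$.
\end{lemma}

The thresholds do not appear in these bounds. The next lemma supplies nearly disjoint windows of values, each of which the policy has to inspect separately.

\begin{lemma}\label{lem:win}
Let $\eta\in(0,1)$, or let $\eta=0$ and $G$ be continuous. There are an integer $r\ge1$ and a sequence $z_{k+1}=z_k+\ell(z_k)$, $z_0\ge0$, with the following properties. The numbers $\beta_k=\int_{z_k}^{z_{k+1}}\ell(z)^{-2}dz$ are at most $2$. For $k\ge r$ there are intervals $W_k$ and functions $\theta_k$ as above such that
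\begin{enumerate}
\item no point lies in more than $r+1$ of the $W_k$;
\item $\log(1/\theta_k)\le10/\beta_k$ on $W_k$, $\theta_k\ge1-\eta$ off $W_k$, and $\theta_k=1$ beyond $x(z_{k+1})$;
\item the mean of $G_{\theta_k}$ exceeds $\mu_{i^*}+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:neg}
Let ${\cal L}$ be closed under reweighting.
\begin{itemize}
\item[(a)] For $\delta<1/2$, no policy is ${\cal P}(\epsilon,\delta)$ on ${\cal L}$.
\item[(b)] Consider an instance from ${\cal L}$ in which $I_i(\infty)=\infty$ for some $i\ne i^*$. On this instance, every policy that is ${\cal P}_a(\epsilon)$ on ${\cal L}$ satisfies
\[
\lim_{\delta\to0}\frac{E\tau}{\log(1/\delta)}=\infty .
\]
\end{itemize}
\end{theorem}

\pf{Theorem~\ref{thm:neg}}
Throughout, ${\cal E}=\{J=i^*\}$.

(a) Suppose that such a policy exists, and fix an instance. As $\tau$ is finite, there is an $x'$ with $P(X_n\le x'\mbox{ for all }n\le N)>2\delta$. Choose $x>x'$ with $x\bar G(x')>\mu_{i^*}+\epsilon$. Let $\theta$ equal a small constant on $(x',x]$ and $1$ elsewhere. As this constant decreases to zero, $\bar G_\theta(x)\to\bar G(x')$. We may thus assume that the mean of $G_\theta$ exceeds $\mu_{i^*}+\epsilon$. Since $G_\theta\in{\cal L}$, this forces $P_\theta({\cal E})\le\delta$. But (\ref{eq:path}) gives
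\[
P_\theta({\cal E})\ge P({\cal E},\,X_n\le x'\mbox{ for all }n\le N)>\delta .
\]

(b) Take $G=G_i$, and suppose that $E\tau\le C\log(1/\delta)$ along a sequence $\delta\to0$. Apply Lemma~\ref{lem:win} with $-\log(1-\eta)=1/(2C)$. For each fixed $k\ge r$ we have $P({\cal E})\to1$ and, eventually, $P_{\theta_k}({\cal E})\le2\delta$. Since $\kl(p,q)\ge p\log(1/q)-\log2$, inequality (\ref{eq:kl}) yields
\[
\frac{E\tau}{2C}+\frac{10}{\beta_k}EN(W_k)\ge(1-o(1))\log(1/\delta).
\]
Hence $EN(W_k)\ge(\beta_k/20-o(1))\log(1/\delta)$. Now $\sum_kN(W_k)\le(r+1)\tau$, so every finite partial sum of $\sum_{k\ge r}\beta_k$ is at most $20(r+1)C$. Thus $I_i(\infty)<\infty$, a contradiction. $\Box$

\begin{example}{\em
For continuous light-tailed and for Weibull distributions, $\ell(z)$ grows at least exponentially. The same holds for geometric and Poisson distributions. For the lognormal, $\ell(z)\sim z$. In all these cases $I(\infty)<\infty$. For the Pareto distribution $\ell$ is bounded, and $I(b)$ has order $\log\log b$.

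The boundary lies among distributions with all moments finite. Suppose that, for some $p>0$ and all large $x$,
\[
\bar G(x)=x^{-\exp((\log\log x)^p)} .
\]
Then $\ell(z)\sim z^p$, so $I(\infty)<\infty$ exactly when $p>1/2$.

A light tail is not enough if the support is sparse. If $P(X=2^n)$ is proportional to $\exp(-2^n)$, $n\ge1$, then $\Lambda(x)=O(\log x)$ and $I(\infty)=\infty$.}
\end{example}

\section{Positive results - the asymptotic guarantee}

Write $\mu_i(x)=E\min(X(i),x)=\int_0^x\bar G_i(y)\,dy$. Call a cap $b$ {\em adequate} for an instance if $\mu_{i^*}(b)\ge\mu_{i^*}-\epsilon/2$. We construct a policy that errs with probability at most $\delta$ whenever $b$ is adequate, and whose cost grows with $b$ only through $I_i(b)$. We then let $b$ grow as $\delta$ decreases.

\subsection{Verifying a candidate}

Fix $b$ and $t>0$. A {\em plan} consists of a candidate $\ih$, a number $B>0$, and for each $i\ne\ih$ a finite list of {\em claims} of the form $\Lambda_i(x)>h$. The claims about $i$ must together imply $\mu_i(b)-\mu_i(B)\le\epsilon/4$. Each claim comes with a test, based on fresh samples, that passes with probability at most $e^{-t}$ under any distribution for which the claim is false.

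To run the plan, we carry out these tests and a {\em comparison}. The comparison draws $\lceil32B^2t/\epsilon^2\rceil$ ordinary samples from each population and caps them at $B$. It passes if $\ih$ has the strictly largest average. The plan is accepted if all the tests and the comparison pass.

Our {\em fallback} is the capping algorithm of Glynn and Juneja (2015). It draws $\lceil8b^2t/\epsilon^2\rceil$ ordinary samples from each population, caps them at $b$, and selects the largest average.

\begin{lemma}\label{lem:plan}
Let $b$ be adequate. A plan with $\ih\ne i^*$ is accepted with probability at most $e^{-t}$, and the fallback errs with probability at most $(d-1)e^{-t}$. If $\mu_{\ih}(B)\ge\mu_i(B)+\epsilon/4$ for all $i\ne\ih$, the comparison fails with probability at most $(d-1)e^{-t}$.
\end{lemma}

\pf{Lemma~\ref{lem:plan}}
By Hoeffding's inequality, averages of $n$ samples capped at $x$ tie or reverse a difference $\Delta$ of capped means with probability at most $\exp(-n\Delta^2/(2x^2))$. This gives the last two assertions. For the first, either some claim about $i^*$ is false, or
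\begin{equation}\label{eq:lead}
\mu_{i^*}(B)\ge\mu_{i^*}(b)-\epsilon/4\ge\mu_{i^*}-3\epsilon/4>\mu_{\ih}(B)+\epsilon/4 .
\end{equation}
In the former case the test of that claim passes with probability at most $e^{-t}$. In the latter case the same is true of the comparison. $\Box$

\subsection{Testing claims with record chains}

A {\em record chain} for $G$ is generated by drawing $R_1$ from $G$ and $R_{m+1}$ from $G^{R_m}$. By Shorrock (1972), its points are those of a Poisson process with mean measure $d\Lambda^c$, together with each atom $y$ of $G$ independently with probability $\Delta\Lambda(y)$. The number of points in $[0,x]$ therefore has mean $\Lambda(x)$ and variance at most $\Lambda(x)$. Also, for bounded $f\ge0$ with bounded support,
\begin{equation}\label{eq:laplace}
E\prod_m\big(1+f(R_m)\big)\le\exp\Big(\int f\,d\Lambda\Big).
\end{equation}

Fix $\rho>1$ and put $\gamma=\psi(1/\rho)$. Suppose that $\Lambda(x)\le m\rho^{-s}$ for some $s\ge1$. Markov's inequality and (\ref{eq:laplace}), with $f=\rho^s-1$ on $[0,x]$, give
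\begin{equation}\label{eq:chern}
P(R_m\le x)\le e^{-m\psi(\rho^{-s})}\le e^{-\gamma ms}.
\end{equation}
The second inequality holds because $s\mapsto\psi(\rho^{-s})$ is convex and vanishes at zero.

The {\em $(m,s)$ test at $x$} runs $n=\lceil4t/(\gamma ms)\rceil$ chains for $m$ steps each. It passes if at least half of them have $R_m\le x$. We have the elementary bound
\begin{equation}\label{eq:bin}
P\big(\mathrm{Binomial}(n,q)\ge n/2\big)\le(4q)^{n/2}.
\end{equation}
So if $\gamma m\ge3$ and $\Lambda(x)\le m\rho^{-s}$, the test passes with probability at most $e^{-\gamma msn/4}\le e^{-t}$. It uses at most $4t/(\gamma s)+m$ samples.

Let $x_j=\exp(\rho^j)$ and $L=\min\{j\ge0:x_j\ge b\}$. Let $j_\epsilon$ be the least $j\ge1$ for which
\[
\gamma\rho^j\ge3\quad\mbox{and}\quad\sum_{k>j}e^{-(\rho-1)\rho^k}\le\epsilon/4 .
\]
Consider integers $j_\epsilon\le j_0<j_1<\cdots<j_n$ with $j_n\ge L$, and the claims
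\begin{equation}\label{eq:claims}
\Lambda_i(x_{j_k})>\rho^{1+j_{k+1}},\qquad0\le k<n.
\end{equation}
By (\ref{eq:prod}), claim $k$ bounds the integral of $\bar G_i$ over $[x_{j_k},x_{j_{k+1}}]$ by $\exp(-(\rho-1)\rho^{j_{k+1}})$. These claims can therefore be used in a plan with $B=x_{j_0}$.

\subsection{The algorithm}

\noindent{\bf Algorithm ${\cal A}(b,\rho)$.} Set $t=\log(d/\delta)$ and $M=\lceil t^{1/4}\rceil$.
\begin{enumerate}
\item For each population $i$, run $M^2$ pilot chains of length $M$. Let $\hat\mu_i(x)$ be the average of $\min(R_1,x)$ over these chains. Let $m_{ij}$ be the largest $m\le M$ such that at least three quarters of them have $R_m\le x_j$, or zero if there is none.
\item Find the least $j_0\in[j_\epsilon,L]$ for which some $\ih$ satisfies, for every $i\ne\ih$,
\[
\hat\mu_{\ih}(x_{j_0})\ge\hat\mu_i(x_{j_0})+\epsilon/2\quad\mbox{and}\quad m_{ij}\ge\rho^{j+3}\ \mbox{ for }j_0\le j<L .
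\]
If there is no such $j_0$, go to Step 5.
\item For each $i\ne\ih$, put $s_{ij}=\lfloor(\log_\rho m_{ij}-j)/3\rfloor\ge1$. Starting from $j_0$, set $j_{k+1}=j_k+s_{ij_k}$ as long as $j_k<L$. Make the claims (\ref{eq:claims}), using the $(m_{ij},s_{ij})$ test for the claim at $x_j$.
\item Run this plan with $B=x_{j_0}$. If it is accepted, announce $\ih$ and stop.
\item Run the fallback.
\end{enumerate}

The tests in Step 3 are valid, because $\gamma m_{ij}\ge3$ and
\[
\rho^{1+j+s_{ij}}\le\rho^{j+2s_{ij}}\le m_{ij}\rho^{-s_{ij}} .
\]
The algorithm only ever conditions on exceeding a value that it has just observed, as splitting methods do.

\subsection{Expected number of samples}

The following lemma converts the cost of the tests into the integral $I$.

\begin{lemma}\label{lem:ladder}
Let $(s_j:j_0\le j<L)$ be positive integers with $j+s_j$ non-decreasing, and set $j_{k+1}=j_k+s_{j_k}$ as long as $j_k<L$. Then
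\[
\sum_{k:\,j_k<L}\frac1{s_{j_k}}\le2+2\sum_{j_0\le j<L}\frac1{s_j^2}.
\]
\end{lemma}

\begin{proposition}\label{prop:alg}
Algorithm ${\cal A}(b,\rho)$ has $P(FS)\le\delta$ on every instance for which $b$ is adequate. Suppose that an instance satisfies
\begin{equation}\label{eq:slack}
\liminf_{x\to\infty}\Lambda_i(x)/\log x>\rho^3\quad\mbox{for all }i\ne i^* .
\end{equation}
Then there are $C$, $b_0$ and $t_0$, depending only on the instance, $\epsilon$ and $\rho$, such that
\[
E\tau\le C\Big(1+\sum_{i\ne i^*}I_i(b)\Big)t\qquad\mbox{whenever }t\ge t_0\mbox{ and }b_0\le b\le t .
\]
\end{proposition}

\begin{theorem}\label{thm:pos}
The policy ${\cal A}(\log(d/\delta),2)$ is ${\cal P}_a(\epsilon)$ on ${\cal L}_0$. It has $E\tau=O(\log(1/\delta))$ on every instance with $I_i(\infty)<\infty$ for all $i\ne i^*$.
\end{theorem}

\pf{Theorem~\ref{thm:pos}}
On any fixed instance, the cap $b=\log(d/\delta)$ is adequate for all small $\delta$. This gives the guarantee. By (\ref{eq:mono}), $\int_{z-1}^z\ell_i(v)^{-2}dv\ge(\ell_i(z)+1)^{-2}$. So $I_i(\infty)<\infty$ implies $\ell_i(z)\to\infty$, and (\ref{eq:slack}) holds. Proposition~\ref{prop:alg} now bounds $E\tau$. $\Box$

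\begin{remark}{\em
Theorems~\ref{thm:neg} and \ref{thm:pos} together prove the integral test for every class closed under reweighting. The best population needs only a finite mean. Consider in particular the continuous light-tailed members of ${\cal L}_0$. On this class no ${\cal P}(\epsilon,\delta)$ policy exists for $\delta<1/2$, while a ${\cal P}_a(\epsilon)$ policy takes $O(\log(1/\delta))$ expected samples on every instance.}
\end{remark}

\section{Positive results - explicit bounds on moments}

Fix $\alpha>1$ and let ${\cal L}(c)=\{G\in{\cal L}_0:\int x^\alpha\,dG(x)\le c\}$. Since $E(X-b)^+\le b^{1-\alpha}EX^\alpha$, the cap
\[
b_c=(2c/\epsilon)^{1/(\alpha-1)}
\]
is adequate for all instances from ${\cal L}(c)$, and exact guarantees become possible. Bounds obtained analytically can be very conservative. We therefore fix an instance with finite moments of order $\alpha$ and let $c$ grow.

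With ordinary samples a conservative bound is expensive. Replace an inferior $G$ by a mixture that gives weight $1-p$ to $G$ and weight $p$ to a point $y$, where $py=\mu_{i^*}+2\epsilon$ and $py^\alpha=c/2$. For large $c$ this mixture is in ${\cal L}(c)$, and the divergence from $G$ to it is at most $-\log(1-p)=O(c^{-1/(\alpha-1)})$. The usual change of measure shows that at least order $c^{1/(\alpha-1)}\log(1/\delta)$ samples are needed. This applies in particular to the optimal policy of Agrawal, Juneja and Glynn (2020).

Under tail sampling, let $T(c,\delta)$ be the infimum of $E\tau$ on the fixed instance, over all policies that are ${\cal P}(\epsilon,\delta)$ on ${\cal L}(c)$. Let
\[
T(c)=\limsup_{\delta\to0}\frac{T(c,\delta)}{\log(1/\delta)} .
\]
We write $\asymp$ for equality up to positive factors that depend only on the instance, $\alpha$ and $\epsilon$. For $a>1$, define
\[
F(\lambda)=\int_0^\lambda\frac{\log(1+v)}v\,dv,\qquad D(a)=\max_{\lambda\ge0}\Big(F(\lambda)-\frac\lambda a\Big).
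\]
The function $D$ is positive and continuous. The maximum is attained at the positive root $\lambda_a$ of $a\log(1+\lambda)=\lambda$.

\begin{theorem}\label{thm:moment}
Suppose that the inferior distributions are continuous.
\begin{itemize}
\item[(a)] For large $c$, $T(c)\asymp\sum_{i\ne i^*}I_i(c)$. This order is attained by ${\cal A}(b_c,\alpha^{1/4})$.
\item[(b)] If $\bar G_i(x)=x^{-a_i+o(1)}$ with $1<a_i<\infty$ for every $i\ne i^*$, then
\[
\lim_{c\to\infty}\frac{T(c)}{\log\log c}=\sum_{i\ne i^*}\frac1{D(a_i)} .
\]
\end{itemize}
The lower bounds also hold with $\liminf$ in the definition of $T(c)$.
\end{theorem}

For example, an inferior population with tail index $2$ contributes about $2.23\log\log c$.

For continuous light tails, $T(c)$ stays bounded. Theorem~\ref{thm:neg}(a) suggests that $T(c,\delta)$ must still diverge with $c$ when $\delta$ is fixed. The next result gives the rate. It covers exponential, gamma and folded normal distributions. Let $\log^*c$ be the number of times the logarithm must be applied to $c$ to reach a value at most $1$.

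\begin{theorem}\label{thm:star}
Suppose that each inferior distribution is continuous and, for some $C_0$ and all large $x$, has a hazard rate between $1/C_0$ and $x^{C_0}$. Then, uniformly over $\delta\le1/4$ and large $c$,
\[
T(c,\delta)\asymp\log(1/\delta)+\log^*c .
\]
\end{theorem}

\begin{remark}{\em
The policies in Theorems~\ref{thm:pos} and \ref{thm:moment}(a) use no knowledge of the instance. The policies that attain Theorems~\ref{thm:moment}(b) and \ref{thm:star} are correct on all of ${\cal L}(c)$, but are tuned to be fast on the given instance, as the definition of $T(c,\delta)$ permits.}
\end{remark}

\section{Conclusions}

Sampling the tail removes part of the obstruction found by Glynn and Juneja. The asymptotic guarantee becomes attainable at logarithmic cost exactly when the inferior populations pass an integral test. The exact guarantee still needs prior information, but its cost depends very weakly on how conservative that information is.

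We have not determined the best constant in Theorem~\ref{thm:pos}. Our lower bounds concern conditioning on exceedances and do not cover general importance sampling. Extending the positive results to approximate conditional draws would require further assumptions.

\section{Appendix: Proofs}

\pf{Lemma~\ref{lem:thin}}
Let $\Gamma=\bar G_\theta/\bar G$. By (\ref{eq:prod}), $\Gamma$ is non-decreasing, equals $1$ on $(-\infty,0)$, and is constant on $[x,\infty)$. Hence $G_\theta$ is a probability distribution and $1\le\Gamma\le1/\bar G(x)$. We have $dG(y)=\bar G(y-)\,d\Lambda(y)$ and $dG_\theta(y)=\bar G_\theta(y-)\theta(y)\,d\Lambda(y)$. So $(dG_\theta/dG)(y)=\theta(y)\Gamma(y-)$, which proves the first assertion. For every threshold $u$ and $y>u$,
\[
\frac{dG_\theta^u}{dG^u}(y)=\theta(y)\frac{\Gamma(y-)}{\Gamma(u)}\ge\theta(y).
\]
Let $u_n$ be the threshold used for $X_n$. The likelihood ratio of the history up to $\tau$ is
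\[
Z=\prod_{n\le N}\theta(X_n)\frac{\Gamma(X_n-)}{\Gamma(u_n)}\ge\prod_{n\le N}\theta(X_n),
\]
and (\ref{eq:path}) follows. The data-processing inequality gives $E\log(1/Z)\ge\kl(P({\cal E}),P_\theta({\cal E}))$, and hence (\ref{eq:kl}).

For continuous $G$, $\log(\Gamma(X_n)/\Gamma(u_n))=\int_{u_n}^{X_n}(1-\theta)\,d\Lambda$. By Fubini's theorem, its conditional mean given the past is
\[
\int_{u_n}^\infty(1-\theta(y))\frac{\bar G(y)}{\bar G(u_n)}\,d\Lambda(y)=\int(1-\theta)\,dG^{u_n}.
\]
This is also the conditional mean of $1-\theta(X_n)$. The terms are bounded and $E\tau<\infty$, so optional stopping gives $E\log(1/Z)=E\sum_{n\le N}\psi(\theta(X_n))$. $\Box$

\pf{Lemma~\ref{lem:win}}
Let $\kappa=1/\eta$ if $\eta>0$, and $\kappa=1$ otherwise. Choose $r$ with $e^{r-1}\ge4\kappa$, and $z_0$ with $\sqrt{x(z_0)}>\mu_{i^*}+\epsilon$. Let $l_k\ge1$ be the infimum of $\ell$ over $[z_k,z_{k+1})$. On this interval (\ref{eq:mono}) gives $\ell(z)\ge z_{k+1}-z$. Therefore
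\[
\beta_k\le\int_0^\infty\frac{dv}{\max(l_k,v)^2}=\frac2{l_k}\le2 .
\]
For $k\ge r$, pick $\zeta\in[z_k,z_{k+1})$ with $\ell(\zeta)\le2l_k$. Put $x=x(\zeta)$, $x'=x(z_{k-r})$ and $W_k=(x',x]$. On the $z$ scale $W_k$ lies within $[z_{k-r},z_{k+1})$, which proves property 1.

Let $\theta_k$ equal $1-\eta$ on $[0,x']$, the constant $\omega=e^{-\ell(\zeta)}/8$ on $W_k$, and $1$ beyond $x$. Property 2 holds because $\log(1/\omega)\le\log8+2l_k\le5l_k\le10/\beta_k$.

For $0\le h\le1$ we have $-\log(1-\omega h)\le2\omega h$. If $\eta>0$ we also have $-\log(1-(1-\eta)h)\le h/\eta$. Thus (\ref{eq:prod}) gives
\[
-\log\bar G_{\theta_k}(x)\le\kappa\Lambda(x')+2\omega\Lambda(x).
\]
By (\ref{eq:mono}) and $\ell\ge1$, $\Lambda(x')\le e^{z_{k-r+1}}\le e^{-(r-1)}\log x$. Also $\Lambda(x)\le e^{\ell(\zeta)}\log x$. Each term on the right is therefore at most $\frac14\log x$. The mean of $G_{\theta_k}$ is then at least $x\bar G_{\theta_k}(x)\ge\sqrt x$, which proves property 3. $\Box$

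\pf{Lemma~\ref{lem:ladder}}
Write $\sigma_k=s_{j_k}$, and let $k\ge1$ with $j_k<L$. For $j\le j_k$ we have $s_j\le\sigma_k+j_k-j$. Hence
\[
\sum_{j_{k-1}<j\le j_k}\frac1{s_j^2}\ge\sum_{q=0}^{\sigma_{k-1}-1}\frac1{(\sigma_k+q)^2}\ge\frac1{\sigma_k}-\frac1{\sigma_k+\sigma_{k-1}}\ge\frac3{4\sigma_k}-\frac1{4\sigma_{k-1}} .
\]
Summing over $k$ gives $\sum_js_j^{-2}\ge\frac12\sum_{k\ge1}\sigma_k^{-1}-\frac14$. The remaining term $1/\sigma_0$ is at most $1$. $\Box$

\pf{Proposition~\ref{prop:alg}}
The plan is fixed given the pilot chains. Lemma~\ref{lem:plan} therefore bounds the error probability by $e^{-t}+(d-1)e^{-t}=\delta$.

Assume (\ref{eq:slack}). Choose $j^*\ge j_\epsilon$ so large that $b_0=x_{j^*}$ is adequate and, for all $i\ne i^*$ and $j\ge j^*$,
\begin{equation}\label{eq:jstar}
\mu_{i^*}(x_{j^*})\ge\mu_i+\epsilon,\qquad
\Big\lfloor\Lambda_i(x_j)-3\sqrt{\Lambda_i(x_j)}\Big\rfloor\ge\max\big(\rho^{j+3},\Lambda_i(x_j)/2\big).
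\end{equation}
Below, $t$ is large and all estimates are uniform in $b\in[b_0,t]$. We have $L\ge j^*$ and $\rho^L\le\rho\log t$. In particular $L=O(\log\log t)$ and $M\ge\rho^{L+3}$.

Let ${\cal G}$ be the event that the pilot chains of every population estimate
\begin{itemize}
\item each $P(R_m\le x_j)$, $m\le M$, $j\le L$, to within $1/8$, and
\item each $\mu_i(x_j)$, $j\le j^*$, to within $\epsilon/8$.
\end{itemize}
As $M^2\ge\sqrt t$, Hoeffding's inequality shows that $1-P({\cal G})$ decays faster than any power of $t$.

{\em The candidate on ${\cal G}$.} If $m\le\Lambda_i(x_j)-3\sqrt{\Lambda_i(x_j)}$, Chebyshev's inequality gives $P(R_m\le x_j)\ge8/9>3/4+1/8$. So, by (\ref{eq:jstar}),
\begin{equation}\label{eq:mij}
m_{ij}\ge\rho^{j+3}\quad\mbox{and}\quad m_{ij}\ge\min\big(M,\Lambda_i(x_j)/2\big)\qquad(i\ne i^*,\ j^*\le j<L).
\end{equation}
It follows that $j^*$ and $i^*$ meet the conditions of Step 2. Thus $j_0\le j^*$, and the chosen candidate satisfies
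\begin{equation}\label{eq:gap}
\mu_{\ih}(B)\ge\mu_i(B)+\epsilon/4\quad\mbox{for all }i\ne\ih .
\end{equation}
In every test of the plan, $P(R_{m_{ij}}\le x_j)\ge5/8$. By (\ref{eq:chern}), a false claim would make this probability at most $e^{-3}$. So all the claims are true. If $\ih\ne i^*$, then (\ref{eq:lead}) would contradict (\ref{eq:gap}). Hence $\ih=i^*$.

{\em The pilot and the fallback.} Each test uses at least $4t/(\gamma M\log_\rho M)\ge\sqrt t$ chains. On ${\cal G}$ it fails with conditional probability at most $e^{-\sqrt t/32}$, by Hoeffding's inequality. There are at most $dL$ tests. By (\ref{eq:gap}), the comparison fails with conditional probability at most $de^{-t}$. Whatever the pilot outcome, the algorithm uses $O(t^3)$ samples, apart from the comparison, which uses $O(x_L^2t)=O(t^{2\rho+1})$. Runs that miss ${\cal G}$ or reach Step 5 therefore contribute $o(1)$ to $E\tau$. The pilot costs $dM^3=o(t)$.

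{\em The plan on ${\cal G}$.} The comparison costs $O(t)$ because $B\le b_0$. The quantity $j+s_{ij}=\lfloor(\log_\rho m_{ij}+2j)/3\rfloor$ is non-decreasing in $j$. By Lemma~\ref{lem:ladder}, the tests on population $i$ cost at most
\[
LM+\frac{8t}\gamma\Big(1+\sum_{j_0\le j<L}s_{ij}^{-2}\Big).
\]
The indices $j<j^*$ contribute at most $j^*$ to the sum. For indices with $m_{ij}=M$, $s_{ij}$ has order $\log t$, so these contribute $o(1)$ in total.

For every other index, (\ref{eq:mij}) gives $\Lambda_i(x_j)\le2m_{ij}\le2\rho^{j+3s_{ij}+3}$. Since $x_j=x(j\log\rho)$, it follows from (\ref{eq:mono}) that
\[
\ell_i(z)\le\log\rho+\log\big(e+2\rho^{3s_{ij}+3}\big)\le C_\rho s_{ij}\qquad\mbox{for }(j-1)\log\rho\le z\le j\log\rho,
\]
where $C_\rho$ depends only on $\rho$. As $x_j<b$, these indices contribute at most $C_\rho^2I_i(b)/\log\rho$. $\Box$

\pf{Theorem~\ref{thm:moment}(a)}
For continuous $G_i$, Markov's inequality gives $\Lambda_i(x)\ge\alpha\log x-\log EX(i)^\alpha$. So (\ref{eq:slack}) holds with $\rho=\alpha^{1/4}$. Since $\ell_i\ge1$, we have $I_i(b_c)=I_i(c)+O(1)$. Also, $I_i(c)$ is bounded away from zero for large $c$. The upper bound now follows from Proposition~\ref{prop:alg}.

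For the lower bound we may assume $E\tau<\infty$. Apply Lemma~\ref{lem:win} to an inferior $G=G_i$ with $\eta=0$. Take $c$ so large that $EX(i)^\alpha\le\sqrt c$. Call $k\ge r$ {\em admissible} if $z_{k+3}\le\log\log c$. For such $k$, Lemma~\ref{lem:thin} and (\ref{eq:mono}) give
\[
dG_{\theta_k}/dG\le\exp\big(\Lambda(x(z_{k+1}))\big)\le\exp(e^{z_{k+2}})\le\sqrt c ,
\]
so $G_{\theta_k}\in{\cal L}(c)$. For $\delta<1/2$, (\ref{eq:kl}) then gives $EN(W_k)\ge\beta_k\,\kl(1-\delta,\delta)/10$. Writing $S$ for the sum of $\beta_k$ over admissible $k$, we obtain
\begin{equation}\label{eq:lowc}
E\tau\ge\frac S{10(r+1)}\,\kl(1-\delta,\delta).
\end{equation}
For large $c$ we have $S\ge\beta_r>0$. We also have $I_i(c)\le z_r+S+6$, because each $\beta_k\le2$. So $S$ is at least a constant multiple of $I_i(c)$. Finally, use $\kl(1-\delta,\delta)\sim\log(1/\delta)$ and take the $i$ with the largest $I_i(c)$. $\Box$

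\pf{Theorem~\ref{thm:moment}(b)}
Consider an inferior population and drop its index. Put $A(y)=\Lambda(e^y)$, so that $A(y)/y\to a$. As $Y\to\infty$, the functions $s\mapsto A(Ys)/Y$ converge to $as$ on $[0,1]$. Hence, for every continuous $g$ on $[0,1]$,
\begin{equation}\label{eq:weak}
\frac1Y\int_0^Yg(y/Y)\,dA(y)\longrightarrow a\int_0^1g(s)\,ds .
\end{equation}
The limit is unchanged if the integral on the left starts at $1$.

{\em Lower bound.} Fix $\lambda>\lambda_a$. Let $\theta_z(x)=1/(1+\lambda e^{-z}\log x)$ for $1<x\le x(z)$, and $\theta_z=1$ elsewhere. By (\ref{eq:weak}),
\[
-e^{-z}\log\bar G_{\theta_z}(x(z))\longrightarrow a\log(1+\lambda)/\lambda<1 .
\]
So the mean of $G_{\theta_z}$ tends to infinity with $z$. Choose $z'$ such that, for $z\ge z'$, this mean exceeds $\mu_{i^*}+\epsilon$ and $A(e^z)\le2ae^z$. For $z'\le z\le\log\log c-\log(4a)$, Lemma~\ref{lem:thin} gives $dG_{\theta_z}/dG\le\sqrt c$. Thus $G_{\theta_z}\in{\cal L}(c)$ when $c$ is large. For $\delta<1/2$ and $E\tau<\infty$, the same lemma gives
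\[
E\sum_{n\le N}\psi(\theta_z(X_n))\ge\kl(1-\delta,\delta).
\]
We integrate this inequality over the stated range of $z$. For fixed $x>1$, the substitution $v=\lambda e^{-z}\log x$ shows that
\[
\int\psi(\theta_z(x))\,dz\le\int_0^\lambda\Big(\log(1+v)-\frac v{1+v}\Big)\frac{dv}v=F(\lambda)-\log(1+\lambda).
\]
For $x\le1$ the integrand vanishes. Therefore
\[
EN\ge\frac{\log\log c-\log(4a)-z'}{F(\lambda)-\log(1+\lambda)}\,\kl(1-\delta,\delta).
\]
The denominator tends to $D(a)$ as $\lambda\downarrow\lambda_a$. Summing over the inferior populations proves the lower bound.

{\em Upper bound.} Take $\rho>1$ with $\rho^2<a_i$ for all $i\ne i^*$. Let $b=b_c$ and $t=\log(d/\delta)$. We run one fixed plan, followed by the fallback if the plan is rejected. The candidate is the best index of the given instance. The claims are (\ref{eq:claims}) with unit steps, that is, $\Lambda(x_j)>\rho^{j+2}$ for $j_0\le j<L$. Once we have valid tests, Lemma~\ref{lem:plan} shows that this policy is ${\cal P}(\epsilon,\delta)$ on ${\cal L}(c)$.

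For each inferior population choose $K>1/D(a/\rho^2)$, and put $\lambda=\lambda_{a/\rho^2}$ and $Q=Kt/a$. Run $\lfloor Q\rfloor$ record chains. Stop chain $n$ when it first exceeds $\min(b,e^{Q/n})$, and discard that last point. A value $x\in(e,b]$ then lies in the range of $\lfloor Q/\log x\rfloor$ chains. Let $U_j$ be the sum of $\log(1+\lambda\rho^{-j}\log R)$ over all retained points $R\in(e,x_j]$. Whatever the distribution, (\ref{eq:laplace}) gives
\[
Ee^{U_j}\le\exp\big(Q\lambda\rho^{-j}\Lambda(x_j)\big).
\]
Passing the claim at $x_j$ when $U_j\ge t+Q\lambda\rho^2$ is therefore a valid test.

On the given instance the retained points form a Poisson process, and $U_j$ has variance $O(Q)$. So, as $t\to\infty$,
\[
\frac{U_j}Q\longrightarrow\int_1^{\rho^j}\frac{\log(1+\lambda\rho^{-j}y)}y\,dA(y)\quad\mbox{in probability.}
\]
By (\ref{eq:weak}), the right side converges as $j\to\infty$ to
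\[
aF(\lambda)=aD(a/\rho^2)+\lambda\rho^2>t/Q+\lambda\rho^2 .
\]
We can thus choose $j_0\ge j_\epsilon$, independently of $c$, so that for each fixed $c$ all tests pass with probability tending to one. We also take $j_0$ large enough that $i^*$ leads by $\epsilon/4$ at the cap $B=x_{j_0}$. The fallback then contributes $o(t)$ to $E\tau$. The comparison costs $O(t)$, with a constant that does not depend on $c$. The expected cost of the chains is at most
\[
Q\Big(1+A(1)+\int_1^{\log b}\frac{dA(y)}y\Big).
\]
Integration by parts shows that the bracket is $(a+o(1))\log\log c$. Hence $\limsup_{c\to\infty}T(c)/\log\log c$ is at most the sum of the constants $K$. Let $K\downarrow1/D(a/\rho^2)$ for each population, and then let $\rho\downarrow1$. $\Box$

\pf{Theorem~\ref{thm:star}}
{\em Lower bound.} Use the admissible windows from the proof of Theorem~\ref{thm:moment}(a). Since $\theta_k=1$ off $W_k$, (\ref{eq:path}) gives $P(J=i^*,N(W_k)=0)\le\delta$. Hence $EN(W_k)\ge1-2\delta\ge1/2$. As $\Lambda$ grows at most polynomially, (\ref{eq:mono}) gives $x(z_{k+1})\le\exp(\exp(x(z_k)))$ for large $k$. There are therefore at least $\frac12\log^*c-O(1)$ admissible indices, and
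\[
(r+1)E\tau\ge\tfrac14\log^*c-O(1).
\]
By (\ref{eq:lowc}), $E\tau$ is also at least a constant multiple of $\log(1/\delta)$ for $\delta\le1/4$. The two bounds together give the lower bound.

{\em Upper bound.} Let $b=b_c$, and take the best index of the given instance as candidate. For a large constant $B$, put $w_0=B$ and $w_{k+1}=\exp(w_k^{1/4}/8)$. Then $w_{k+1}\ge w_k^2$ and $w_{k+2}\ge e^{w_k}$. For each inferior $i$ and each $w_k<b$, claim that $\Lambda_i(w_k)>w_k^{1/4}/4$. There are $O(\log^*c)$ claims. By (\ref{eq:prod}) they imply $\mu_i(b)-\mu_i(B)\le\sum_k1/w_{k+1}$, which is at most $\epsilon/4$ for large $B$.

To test the claim at $w=w_k$, divide $(w/2,w]$ into $\lceil\sqrt w\rceil$ equal cells. A trial picks a cell $(u,v]$ uniformly at random, draws from $G_i^u$, and succeeds if the draw is at most $v$. Perform $\lceil8t/\log w\rceil$ independent trials, and pass if at least half succeed. For any distribution, $G_i^u((u,v])\le\Lambda_i(v)-\Lambda_i(u)$. If the claim is false, a trial thus succeeds with probability at most $w^{-1/4}/4$. By (\ref{eq:bin}) the test is valid. Since $\sum_k1/\log w_k\le2/\log B$, the whole plan costs $O(t+\log^*c)$.

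On the given instance, a trial fails with probability at most $\exp(-\sqrt w/(4C_0))$. By Markov's inequality, the test fails with at most twice that probability. Choose $B$ so large that these failure probabilities sum to at most $1/4$ over all tests, and that $i^*$ leads by $\epsilon/4$ at the cap $B$. This choice does not depend on $c$ or $\delta$.

Now run the plan repeatedly with fresh samples, using $t=\log(d/\delta)+\nu$ in attempt $\nu=1,\ldots,V$. Stop at the first acceptance. If there is none, run the fallback with $t=\log(d/\delta)$. By Lemma~\ref{lem:plan}, the error probability on any instance from ${\cal L}(c)$ is at most
\[
\frac\delta d\Big(\sum_{\nu\ge1}e^{-\nu}+d-1\Big)\le\delta .
\]
On the given instance each attempt is accepted with probability at least $1-\frac14-\delta\ge\frac12$. Choose $V$ so that $2^{-V}$ times the cost of the fallback is at most $1$. Then
\[
E\tau\le1+\sum_{\nu\ge1}2^{1-\nu}\,O\big(\log(d/\delta)+\nu+\log^*c\big)=O\big(\log(1/\delta)+\log^*c\big).\quad\Box
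\]

\section*{REFERENCES}
\begin{hangref}
\item Agrawal, S., Juneja, S., and Glynn, P. 2020. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. In Algorithmic Learning Theory. Updated version, arXiv:1908.09094.

\item Bahadur, R. R., and Savage, L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems. {\em The Annals of Mathematical Statistics}, 27(4), 1115-1122.

\item Bhattacharjee, A., Vijayan, S., and Juneja, S. 2023. Best arm identification in rare events. arXiv:2303.07627.

\item Br\'ehier, C.-E., Leli\`evre, T., and Rousset, M. 2015. Analysis of adaptive multilevel splitting algorithms in an idealized case. {\em ESAIM: Probability and Statistics}, 19, 361-394.

\item Canonne, C. L., Ron, D., and Servedio, R. A. 2015. Testing probability distributions using conditional samples. {\em SIAM Journal on Computing}, 44(3), 540-616.

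\item C\'erou, F., and Guyader, A. 2007. Adaptive multilevel splitting for rare event analysis. {\em Stochastic Analysis and Applications}, 25(2), 417-443.

\item Cho, B. M., and Kallus, N. 2026. Exploration in the limit. arXiv:2601.00084.

\item Degenne, R., and Serr\'e, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

\item Gill, R. D., and Johansen, S. 1990. A survey of product-integration with a view toward application in survival analysis. {\em The Annals of Statistics}, 18(4), 1501-1555.

\item Glynn, P., and Juneja, S. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

\item Guyader, A., Hengartner, N., and Matzner-L{\o}ber, E. 2011. Simulation and estimation of extreme quantiles and extreme probabilities. {\em Applied Mathematics and Optimization}, 64(2), 171-196.

\item Higson, E., Handley, W., Hobson, M., and Lasenby, A. 2019. Dynamic nested sampling: an improved algorithm for parameter estimation and evidence calculation. {\em Statistics and Computing}, 29, 891-913.

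\item Kagrecha, A., Nair, J., and Jagannathan, K. 2022. Statistically robust, risk-averse best arm identification in multi-armed bandits. {\em IEEE Transactions on Information Theory}, 68(8). arXiv:2008.13629.

\item Karnin, Z. 2016. Verification based solution for structured MAB problems. In Advances in Neural Information Processing Systems 29.

\item Kaufmann, E., Capp\'e, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. {\em The Journal of Machine Learning Research}, 17(1), 1-42.

\item Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. {\em Advances in Applied Mathematics}, 6(1), 4-22.

\item Shorrock, R. W. 1972. On record values and record times. {\em Journal of Applied Probability}, 9(2), 316-326.

\item Skilling, J. 2006. Nested sampling for general Bayesian computation. {\em Bayesian Analysis}, 1(4), 833-859.

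\item Walter, C. 2017. Point process-based Monte Carlo estimation. {\em Statistics and Computing}, 27, 219-236.
\end{hangref}

\end{document}
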